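# The Price of Overlapping Clusters in Grid Abstractions of Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abstractions of stochastic systems become tighter when reachable sets are used to bound the probability of entering clusters of cells. We determine how much $M$ clusters of arbitrary shape and overlap can achieve for Lipschitz dynamics on a uniform grid $S$ of small width $h$, in fixed dimension $n\ge2$. The benchmark is the set-valued abstraction, which is equivalent to using every cluster. For $|S|\le M\le 2^{c|S|}$, the best family loses $\Theta(\min\{1,\sqrt H/\log^{1/n}(2M/|S|)\})$ in certified probability, in the worst case over systems and LTL$_f$ formulas at horizon $H$. The lower bound uses one fixed system with a known disturbance, and formulas that name individual cells. For one formula of length polynomial in $|S|$, the benchmark certifies at least $0.99$, while every family of $2^{c|S|}$ clusters certifies at most $0.02$. For bounded transition densities and $M\ge|S|^2$, we also show that the best worst-case Wasserstein diameter of the ambiguity sets is $\Theta(h\max\{1,\sqrt{\log(1/h)/\log\log M}\})$.

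## 1. Introduction

A finite abstraction is useful in safety-critical control only if the probability it certifies is close to the true one. For nonlinear systems, transition probabilities are usually bounded through reachable sets. Bounds on single cells are then weak, because a reachable set seldom fits inside one cell. Gracia, Laurenti, Mazo, Abate and Lahijanian [1] therefore added a layer of disjoint *clusters* of cells to their uncertain Markov decision process (UMDP), and proposed overlapping clusters as a next step. This paper determines how far that step can go.

We count clusters and place no restriction on their shape or overlap. Using all clusters gives the set-valued abstraction of [3], so we measure the distance to that model. Our lower bounds hold even when the disturbance distribution is known, and hence more data cannot remove them.

For Lipschitz dynamics on a uniform grid $S$ of small width $h$ in dimension $n\ge2$, we make three contributions.

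- **(i)** Coming within $\delta$ of the set-valued abstraction on all formulas at horizon $H$ takes $|S|\exp(\Theta((\sqrt H/\delta)^n))$ clusters in the worst case, provided $\delta\le c$ and $(\sqrt H/\delta)^n\le c|S|$ (Theorem 4.4).
- **(ii)** For bounded transition densities and $M\ge|S|^2$, we find the exact order of the best ambiguity diameter (Theorem 5.3). Polynomially many clusters give $h\sqrt{\log(1/h)/\log\log(1/h)}$. The set-valued rate $O(h)$ needs $\exp(h^{-\Omega(1)})$ clusters.
- **(iii)** When formulas can name individual cells, $2^{\Omega(|S|)}$ clusters can be necessary even if they are chosen with knowledge of the system and the formula (Corollary 6.1).

**Related Work.** Clusters were used to tighten interval abstractions in [2] and [1]. Gracia and Lahijanian [3] allowed them to overlap, and proved that set-valued abstractions are at least as tight for every choice of clusters. They later showed that a vanishing ambiguity diameter implies asymptotic optimality, and that set-valued abstractions have this property while interval abstractions need not [4]. A data-driven set-valued model appears in [5]. To our knowledge, the loss of overlapping clusters has not previously been bounded in terms of their number.

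The cluster constraints are Artstein's inequalities for a random set [6]. Luo and Wang [7] characterize which of them are needed for an exact description. We instead study approximation, where the dimension and the horizon determine the answer.

Several tools are borrowed. Section 4.1 uses shifted partitions [8], and the accumulation of multiplicative errors at rate $\sqrt H$ is familiar from differential privacy [9]. The test function in Section 5.2 follows Ajtai, Komlós and Tusnády [10]. Random multiscale measures controlled by isoperimetry appear in the $L_1$-distortion bounds of Gartland, Ostrovskii, Rabani and Young [11]. They control each set in expectation, whereas we need one realization that controls $M$ sets.

## 2. Problem Formulation

Consider the system
$$x_{k+1}=f(x_k,u_k,w_k),\qquad x_k\in X=[0,1]^n,\quad n\ge2,$$
where $u_k$ lies in a finite set $U$ and the disturbances $w_k$ are i.i.d.

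**Assumption 2.1.** The map $f$ takes values in $X$ and is $L_f$-Lipschitz in $x$ for the sup norm, where $L_f\ge2$ is a fixed integer.

Unsafe states are represented by labels. A system with a bounded safe set can be confined to $X$ by rescaling and projecting onto a cube whose boundary is unsafe. The next assumption is used only in Section 5.

**Assumption 2.2.** For every $x$ and $u$, the law of $f(x,u,w)$ has a density bounded by $\bar\tau$.

Let $m=1/h$ be a sufficiently large power of two. Partition $X$ into cubic cells of side $h$, indexed by $S=\{0,\dots,m-1\}^n$. For $s\in S$ and $a\in U$, let $R=R_{s,a}(w)$ be the set of cells that meet $\{f(x,a,w):x\in\text{cell }s\}$. We assume that $R$ is measurable in $w$. Any two indices in $R$ differ by at most $L_f$ in each coordinate.

A *cluster* is any set $q\subseteq S$. As in [1], the probability of entering $q$ lies between
$$\underline P(q)=\Pr(R\subseteq q)\qquad\text{and}\qquad\overline P(q)=\Pr(R\cap q\ne\emptyset).\tag{1}$$
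Specifications are formulas of linear temporal logic over finite traces (LTL$_f$), with a labeling $L$ that is constant on cells.

**Problem 2.3.** Determine how tight an abstraction can be if it imposes the bounds (1) on at most $M$ clusters.

Positive constants $c,C$ depend only on $n$ and $L_f$, and also on $\bar\tau$ when Assumption 2.2 is used. They may change from line to line.

**Overview of the approach.** The interval (1) is wide when reachable sets often cross the boundary of $q$. For the upper bounds, we decompose value functions into clusters with little total boundary. For the lower bounds, we construct a random perturbation of a transition distribution that changes each of the $M$ clusters by less than its boundary permits.

## 3. Preliminaries on Cluster Abstractions

**Definition 3.1.** For $Q\subseteq2^S$, the *cluster abstraction* has ambiguity sets
$$\Gamma^Q_{s,a}=\{\gamma\in\mathcal P(S):\underline P(q)\le\gamma(q)\le\overline P(q)\ \text{ for all }q\in Q\}.$$
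The *set-valued abstraction* has as its ambiguity set $\Gamma^*_{s,a}$ the laws of all random cells selected from $R$.

We have $\Gamma^*\subseteq\Gamma^Q$, with equality when $Q=2^S$ [6]. Writing $\gamma(V)=\sum_s\gamma(s)V(s)$,
$$\min_{\gamma\in\Gamma^*}\gamma(V)=\mathbb E\min_RV.\tag{2}$$
If $Q$ contains the nontrivial superlevel sets of a function $g$, integrating their constraints gives
$$\mathbb E\min_Rg\le\gamma(g)\le\mathbb E\max_Rg\qquad\text{for all }\gamma\in\Gamma^Q.\tag{3}$$

Certified probabilities are computed on the product with the formula's deterministic automaton. Let $z\cdot L(s')$ denote the successor of automaton state $z$. Set $p_k(s,z)=1$ for accepting $z$. Otherwise, set $p_0(s,z)=0$ and
$$p_{k+1}(s,z)=\max_{a\in U}\min_{\gamma\in\Gamma_{s,a}}\sum_{s'}\gamma(s')\,p_k(s',z\cdot L(s')).$$
We write $p^Q_k$ and $p^*_k$ for the two abstractions. The *loss* at horizon $H$ is the maximum of $p_H^*-p_H^Q$ over initial states. Let $\mathcal E(M,H)$ be the minimum, over $|Q|\le M$, of the supremum of the loss over all formulas, labelings and systems satisfying Assumption 2.1.

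**Remark 3.2 (Scope).** Our lower bounds extend to three variants.

- *State-dependent clusters.* Take $Q$ to be the union of the families used at all pairs $(s,a)$.
- *Learned bounds.* With the stated confidence, the Hoeffding intervals of [1] contain the intervals (1). The support constraint of [1] then follows from (1) for one more cluster. As the learned radius varies, that cluster ranges over at most $|S|$ nested sets per pair $(s,a)$, which can be added to $Q$.
- *General polytopes.* By (2) and (3), every linear inequality valid on $\Gamma^*$ is implied by at most $|S|$ clusters.

We use the following edge-isoperimetric inequalities [12]. Let $K$ be a lattice cube with $r^n$ points and let $E\subseteq K$. Let $\partial E$ be the set of adjacent pairs in $K$ separated by $E$, and put $|E|_*=\min\{|E|,|K\setminus E|\}$. Then
$$|E|_*\le r|\partial E|,\qquad |E|_*\le C|\partial E|^{n/(n-1)}.\tag{4}$$

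### 3.1. A Test System

All lower bounds use the uncontrolled system
$$x_{k+1}=\operatorname{fold}(2x_k+w_k),\qquad w_k\sim\operatorname{Unif}[0,2]^n,\tag{5}$$
where $\operatorname{fold}(t)=\operatorname{dist}(t,2\mathbb Z)$ acts coordinatewise. Each cell has its own atomic proposition. The successor is uniform on $X$, so both assumptions hold with $L_f=2$ and $\bar\tau=1$.

The law of $R$ does not depend on $s$. Call a set $v+\{0,1,2\}^n\subseteq S$ a *block*. Each block equals $R$ with probability $h^n$. Indeed, in each coordinate the unfolded image of a cell is an interval of length $2h$, positioned uniformly modulo $2$, and each of the two branches of the fold contributes probability $h/2$.

Fix $F\subseteq S$. For $B\subseteq S$, put $B_F=B\cap F$ if this set is nonempty, and $B_F=B$ otherwise. Let $\gamma_F$ be the law of a uniform element of $R_F$. Then $\gamma_F\in\Gamma^*$ and $\gamma_F(F)=\overline P(F)$.

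Two cells are *tied* if they both belong to $B_F$ for some block $B$. Let $\operatorname{cut}_F(q)$ count the tied pairs separated by $q$.

**Lemma 3.3 (Admissible Perturbations).** Suppose $Q$ contains all singletons. If $\nu:S\to\mathbb R$ has sum zero and $|\nu(q)|\le\operatorname{cut}_F(q)$ for every $q\in Q$, then $\gamma_F+27^{-n}h^n\nu\in\Gamma^Q$.

*Proof.* Given $R$, the probability of selecting a cell of $q$ lies between $\mathbf 1[R\subseteq q]$ and $\mathbf 1[R\cap q\ne\emptyset]$. If $R$ is a block and $q$ splits $R_F$, it is at distance at least $3^{-n}$ from both. A block has probability $h^n$ and contains at most $9^n$ pairs. Hence $\gamma_F(q)$ is at distance at least $27^{-n}h^n\operatorname{cut}_F(q)$ from both bounds in (1). The perturbed measure therefore satisfies every constraint. It has total mass one, and the singleton constraints make it nonnegative. ∎

## 4. Certified Probabilities on a Fixed Grid

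Throughout this section, $\lambda=\log_2(2M/|S|)$.

### 4.1. Local Clusters

Let $Q_\ell$ consist of all nonempty clusters that fit inside a cube of $\ell^n$ cells. Then $|Q_\ell|\le|S|2^{\ell^n}$.

**Proposition 4.1.** Under Assumption 2.1, the loss of $Q_\ell$ at horizon $H$ is at most $2\eta\sqrt H$, where $\eta=2^nnL_f/\ell$.

*Proof.* We may assume $\theta:=2\eta\sqrt H\le1$. In particular, $\ell>L_f$. For $t=0,\dots,\ell-1$, partition the lattice into cubes of side $\ell$ with offset $(t,\dots,t)$. Each realization of $R$ is split by at most $nL_f$ of these partitions, and meets at most $2^n$ cubes of each.

Fix $\gamma\in\Gamma^{Q_\ell}_{s,a}$ and $G\subseteq S$. Sum the constraints for $G\cap K$ over the cubes $K$ of one partition, and average over $t$. This gives
$$(1-\eta)\underline P(G)\le\gamma(G)\le(1+\eta)\overline P(G).\tag{6}$$

Let $g:S\to\mathbb R$ and $y\in\mathbb R$. Apply (6) in the identity
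$$\gamma(g)-y=\int_y^\infty\gamma(g>t)\,dt-\int_{-\infty}^y\gamma(g\le t)\,dt$$
to obtain
$$\gamma(g)\ge\mathbb E\min_Rg-\eta\,\mathbb E\bigl|\min_Rg-y\bigr|.\tag{7}$$

The function $\psi(t)=(1-\theta)t+\theta t^2$ is increasing and $2$-Lipschitz on $[0,1]$, and fixes $0$ and $1$. For $V:S\to[0,1]$, put $Y=\min_RV$. Taking $g=\psi\circ V$ and $y=\psi(\mathbb EY)$ in (7) yields
$$\gamma(\psi\circ V)\ge\psi(\mathbb EY)+\theta\operatorname{Var}Y-2\eta\sqrt{\operatorname{Var}Y}\ge\psi(\mathbb EY)-\eta^2/\theta.$$
By (2), and because $\psi$ commutes with the maximum over actions, induction gives $p_k^{Q_\ell}\ge\psi(p_k^*)-k\eta^2/\theta$. Since $\psi(t)\ge t-\theta/4$, the loss is at most $\theta/4+H\eta^2/\theta=\eta\sqrt H$. ∎

If estimation widens each bound in (1) by at most $\epsilon$, then (6) acquires an additive error $\epsilon|S|$. The same proof bounds the loss by $2\eta\sqrt H+\epsilon H|S|$.

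### 4.2. Limits of Arbitrary Clusters

We now work with System (5). We build two interlaced networks of tied cells, one inside $F$ and one outside it. Further cells, called sites, are attached at random to one network or the other.

Let $I=\{1,\dots,\lfloor m/12\rfloor-1\}^n$. For $i\in I$, put
$$y_i^+=12i,\qquad y_i^-=12i+6e_1,\qquad y_i^0=12i+3e_1.$$
The cells $y_i^0$ are the *sites*. For $\sigma\in\{-1,+1\}^I$, define
$$F_0=\{s\in S:s_1\text{ even},\ s_2\equiv\pm s_1\!\!\pmod{12}\},\qquad F_\sigma=F_0\cup\{y_i^0:\sigma_i=+1\}.$$

**Lemma 4.2.** For every $\sigma$, with $F=F_\sigma$, chains of tied pairs of bounded length join

- $y_i^+$ to $y_j^+$, and $y_i^-$ to $y_j^-$, whenever $i,j\in I$ are adjacent;
- $y_i^0$ to $y_i^{\sigma_i}$, for every $i\in I$.

Each tied pair occurs in at most $C$ chains. Moreover, $c\le\overline P(F_\sigma)\le1-c$.

*Proof.* We display the first two coordinates, relative to $12i$. Cells of $F$ at sup distance at most $2$ are tied. Thus
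$$(0,0),(2,2),(4,4),(6,6),(8,4),(10,2),(12,0)$$
and its mirror image join the plus cells in directions $e_1$ and $e_2$.

A block that misses $F$ ties all its cells. Consider the blocks centered, modulo $12$, at
$$(6,0)+(\pm t,\pm t)\quad\text{or}\quad(0,6)+(\pm t,\pm t),\qquad t\in\{0,1,2\}.$$
They contain no site. They meet the lines $s_2\equiv\pm s_1$ only at points congruent to $(\pm3,\pm3)$, whose coordinates are odd. Hence they miss $F$. Consecutive such blocks intersect along the routes
$$(6,0)\to(9,3)\to(12,6)\to(15,3)\to(18,0),$$
$$(6,0)\to(3,3)\to(0,6)\to(3,9)\to(6,12).$$
This joins the minus cells in directions $e_1$ and $e_2$. In the remaining directions $F_0$ is invariant, and straight chains work for both signs.

If $\sigma_i=+1$, use the chain $(3,0),(2,2),(0,0)$. If $\sigma_i=-1$, the block centered at $(4,0)$ misses $F$, contains the site, and meets the block centered at $(6,0)$.

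Each chain stays within bounded distance of its index $12i$, which bounds the multiplicities. Finally, the blocks centered at the $y_i^+$ meet $F$ and those centered at the $y_i^-$ miss it. Each of these two collections has probability $|I|h^n\ge c$. ∎

A cluster can separate the two networks without cutting many tied pairs only by guessing the signs. The next proof shows that $M$ clusters cannot do so in most windows of $C\lambda$ sites.

**Proposition 4.3.** Let $|S|\le M\le2^{c|S|}$ and $|Q|\le M$. For uniformly random $\sigma$, with probability at least $0.99$ there is $\gamma\in\Gamma^Q$ such that
$$\gamma(F_\sigma)\ge\overline P(F_\sigma)+c\lambda^{-1/n}.$$

*Proof.* Add the singletons to $Q$, so that $|Q|\le2M$. Put $\ell=\lceil(C_1\lambda)^{1/n}\rceil$ and $k=\ell^n$, where $C_1$ is a large constant. The upper limit on $M$ allows us to place at least $c|S|/k$ disjoint cubes of side $\ell$ in $I$. Call them *windows*.

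For a window $K$, let $\bar\sigma_K$ be its mean sign. Define $\nu_K(y_i^0)=\sigma_i-\bar\sigma_K$ for $i\in K$, and $\nu_K=0$ elsewhere. This measure has sum zero.

*One cluster and one window.* Fix $q$ and $K$. For $\star\in\{+,-,0\}$, let $E^\star=\{i\in K:y_i^\star\in q\}$. With boundaries taken in $K$, put
$$D_K=|\partial E^+|+|\partial E^-|+\#\{i\in K:\mathbf 1_{E^0}(i)\ne\mathbf 1_{E^{\sigma_i}}(i)\}.$$
A cluster that separates the ends of a chain separates one of its pairs. Lemma 4.2 therefore gives
$$\sum_KD_K\le C\operatorname{cut}_{F_\sigma}(q).\tag{8}$$
Also,
$$|\nu_K(q)|\le2|E^0|_*\le k.\tag{9}$$

Round $E^\pm$ to a nearest set $\hat E^\pm\in\{\emptyset,K\}$. Let $Z$ count the $i\in K$ with $\mathbf 1_{E^0}(i)\ne\mathbf 1_{\hat E^{\sigma_i}}(i)$. By (4), $Z\le\ell D_K$.

Call $K$ *active* for $q$ unless $E^+=E^-=E^0\in\{\emptyset,K\}$. Activity does not depend on $\sigma$, and inactive windows have $\nu_K(q)=0$. Call $K$ *bad* for $q$ if $\hat E^+\ne\hat E^-$ and $Z<k/4$. Bad windows are active. When $\hat E^+\ne\hat E^-$, we have $Z\sim\operatorname{Bin}(k,1/2)$. Thus windows are bad independently, each with probability at most $\rho=e^{-k/8}$.

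Every active window that is not bad satisfies
$$|\nu_K(q)|\le4\ell D_K\qquad\text{and}\qquad D_K\ge1.\tag{10}$$
If $\hat E^+\ne\hat E^-$, both claims follow from (9) and $k/4\le Z\le\ell D_K$. If $\hat E^+=\hat E^-$, then $|E^0|_*\le Z$, which gives the first claim, and $D_K=0$ would make the window inactive.

*Discarding windows.* Suppose $q$ has $t$ active windows and $b$ bad ones. Call $q$ *dangerous* if $b\ge1$ and $t\le2kb$. For $j\ge1$ with $t\le2kj$,
$$\Pr(b=j)\le\binom tj\rho^j\le(2ek\rho)^j.$$
For large $k$, it follows that $\mathbb E[b\,\mathbf 1(q\text{ is dangerous})]\le8ek\rho$.

Discard every window that is bad for some dangerous cluster. Also discard every window with $|\bar\sigma_K|>1/2$, an event of probability at most $2\rho$. The expected fraction discarded is at most $Ck^2\rho M/|S|$, which is below $1/200$ when $C_1$ is large. With probability at least $0.99$, at least half the windows remain.

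*The perturbation.* Let $\nu$ be the sum of $\nu_K$ over the remaining windows. If $q$ is dangerous, none of its bad windows remains. Otherwise, by (9) and (10), its bad windows contribute at most $kb\le t-b\le\sum_KD_K$. In both cases,
$$|\nu(q)|\le5\ell\sum_KD_K\le C\ell\operatorname{cut}_{F_\sigma}(q).$$
Each remaining window has $\nu_K(F_\sigma)=k(1-\bar\sigma_K^2)/2\ge3k/8$. Hence $\nu(F_\sigma)\ge c|S|$. Lemma 3.3, applied to $\nu/(C\ell)$, gives $\gamma(F_\sigma)\ge\overline P(F_\sigma)+c/\ell$. ∎

**Theorem 4.4 (Optimal Loss).** For $H\ge1$ and $|S|\le M\le2^{c|S|}$,
$$\mathcal E(M,H)=\Theta\left(\min\left\{1,\frac{\sqrt H}{\log^{1/n}(2M/|S|)}\right\}\right).$$
The lower bound holds for System (5), with one atomic proposition per cell.

*Proof.* For the upper bound, apply Proposition 4.1 with $\ell=\lfloor(\lambda-1)^{1/n}\rfloor$. The case $\lambda<2$ is trivial.

For the lower bound, fix $Q$ and take $\sigma,\gamma$ from Proposition 4.3. Put $\beta=\overline P(F_\sigma)$ and $j=\lfloor\beta(H-1)\rfloor$. Consider the formula stating that the trace reaches time $H$ and that at most $j$ of $s_1,\dots,s_H$ lie in $F_\sigma$.

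Let $G(p)=\Pr(\operatorname{Bin}(H,p)\le j)$. In the set-valued abstraction, the worst selection enters $F_\sigma$ whenever possible, so $p_H^*=G(\beta)$. Using $\gamma$ at every step shows that $p_H^Q\le G(\beta+c\lambda^{-1/n})$. Since $\beta\in[c,1-c]$, Stirling's formula gives
$$-G'(p)=H\Pr(\operatorname{Bin}(H-1,p)=j)\ge c\sqrt H\qquad\text{for }\beta\le p\le\beta+c/\sqrt H.$$
The function $G$ is decreasing, so integration proves the claim. ∎

Solving for $M$ gives contribution (i). The restriction $n\ge2$ is necessary. On a line, $R$ is an interval, so $\underline P$ is additive over the components of a cluster. The at most $|S|^2$ intervals then describe $\Gamma^*$ exactly.

## 5. Ambiguity Under Refinement

The formulas in Section 4 distinguish neighboring cells. When value functions are Lipschitz, a more relevant measure is the ambiguity diameter of [4]. Identify cells with their centers. By Kantorovich duality, the $1$-Wasserstein diameter is
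$$\operatorname{diam}\Gamma=\sup\{\gamma(V)-\gamma'(V):\gamma,\gamma'\in\Gamma,\ V\text{ is $1$-Lipschitz}\}.$$
Equation (2) gives $\operatorname{diam}\Gamma^*\le Ch$. Throughout this section, $M\ge|S|^2$ and
$$J=\max\left\{1,\frac{\log(1/h)}{\log\log M}\right\}.$$

### 5.1. Multiscale Clusters

**Proposition 5.1.** There is a family $Q$ with $|Q|\le M$, depending only on $n$, $h$ and $M$, such that $\operatorname{diam}\Gamma^Q_{s,a}\le Ch\sqrt J$ for all $(s,a)$ and all systems satisfying Assumptions 2.1 and 2.2.

*Proof. Decomposition.* Put $T=\lceil4n\log(1/h)/\log\log M\rceil$ and $b=h^{-1/T}$. Then $T\le CJ$ and $2\le b\le(\log M)^{1/(4n)}$. Set $r_j=b^{-j}$ for $0\le j\le T$, and $r_{-1}=1$.

Let $V$ be $1$-Lipschitz. After subtracting a constant, extend it to a $C$-Lipschitz function on $\mathbb R^n$ supported in a fixed cube. Let $V_j$ be its convolution, at scale $r_j$, with a fixed even, smooth, compactly supported mollifier. Put $V_{-1}=0$ and $\Delta_j=V_j-V_{j-1}$. Then
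$$|V-V_T|\le Ch,\qquad|\Delta_j|\le Cr_{j-1},\qquad|\nabla^i\Delta_j|\le Cr_j^{1-i}\quad(1\le i\le2n+1).$$
Choose a smooth $\phi$ supported in $(-1,1)^n$ whose integer translates sum to one. Define
$$g_{j,v}(x)=\phi(x/r_{j-1}-v)\,\Delta_j(x),$$
keeping the at most $Cr_{j-1}^{-n}$ indices $v\in\mathbb Z^n$ for which the first factor is not identically zero on $X$. On $X$, these functions sum to $V_T$.

*The clusters.* The rescaled functions
$$G(y)=g_{j,v}(r_{j-1}(y+v))/r_{j-1}$$
are supported in $[-1,1]^n$ and satisfy $\|\nabla G\|_{C^{2n}}\le Cb^{2n}$. The unit ball of $C^{2n}([-1,1]^n)$ has sup-norm $\epsilon$-nets of logarithmic size at most $C\epsilon^{-1/2}$ [13]. Hence the set of all possible $G$, as $V,j,v$ vary, has a subset $\mathcal N$ that approximates every gradient uniformly within $\zeta=2^{-n-1}/(T+1)$, with
$$\log|\mathcal N|\le Cb^n\zeta^{-1/2}\le C(\log M)^{3/4}.$$

Let $Q$ consist of the nontrivial superlevel sets of the functions $r_{j-1}\tilde G(x/r_{j-1}-v)$, for all $j,v$ and $\tilde G\in\mathcal N$. Each takes at most $C(r_{j-1}/h)^n$ values on the grid. Since $M\ge|S|^2$ is large,
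$$|Q|\le CT|S||\mathcal N|\le|S|\exp\bigl(C(\log M)^{3/4}\bigr)\le M.$$
All constants so far depend only on $n$.

*The error.* Fix $(s,a)$ and put $d=\operatorname{diam}\Gamma^Q_{s,a}$. Replace each $g_{j,v}$ by its approximant $\tilde g_{j,v}$. The sum of the differences has Lipschitz constant at most $2^n(T+1)\zeta=1/2$. By (3), for $\gamma,\gamma'\in\Gamma^Q_{s,a}$,
$$\gamma(V)-\gamma'(V)\le Ch+\frac d2+\sum_{j,v}\mathbb E\Bigl(\max_R\tilde g_{j,v}-\min_R\tilde g_{j,v}\Bigr).$$

Let $\xi$ be the successor of a fixed point of cell $s$. Its density is at most $\bar\tau$, and $R$ lies within $Ch$ of it. Define
$$\alpha_j(y)=\sup_{|x-y|\le Ch}\bigl(|\nabla\Delta_j(x)|+|\Delta_j(x)|/r_{j-1}\bigr).$$
For each $j$, at most $C$ of the functions $\tilde g_{j,v}$ are nonzero within $Ch$ of $\xi$. Their gradients there are at most $\zeta+C\alpha_j(\xi)$. Since $\alpha_0\le C$, Cauchy–Schwarz gives
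$$\gamma(V)-\gamma'(V)\le Ch+\frac d2+Ch\Bigl(T\bar\tau\sum_{j=1}^T\|\alpha_j\|_2^2\Bigr)^{1/2}.\tag{11}$$

Apply the Sobolev embedding $W^{n,2}\subset L^\infty$ on balls of radius $Cr_j\ge Ch$, integrate over their centers, and use Plancherel's theorem. This yields
$$\|\alpha_j\|_2^2\le C\int(1+r_j|\vartheta|)^{2n}\bigl(|\vartheta|+r_{j-1}^{-1}\bigr)^2|\hat\Delta_j(\vartheta)|^2\,d\vartheta.$$
The mollifier is even and smooth, so for $j\ge1$,
$$|\hat\Delta_j(\vartheta)|\le C|\hat V(\vartheta)|\min\{(r_{j-1}|\vartheta|)^2,\ (1+r_j|\vartheta|)^{-n-1}\}.$$
The integrand is thus at most $C|\vartheta|^2|\hat V|^2$ times a weight. This weight is $(r_{j-1}|\vartheta|)^2$ if $r_{j-1}|\vartheta|\le1$, and $(1+r_j|\vartheta|)^{-2}$ otherwise. Because $b\ge2$, the weights have bounded sum over $j$. Therefore
$$\sum_{j=1}^T\|\alpha_j\|_2^2\le C\|\nabla V\|_2^2\le C.$$
Taking the supremum in (11) gives $d\le d/2+Ch\sqrt T$. ∎

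### 5.2. Limits of Arbitrary Clusters

We now perturb at many scales at once. If successive scales differ by a factor of about $\log M$, then essentially only one or two of them affect any given cluster.

**Proposition 5.2.** For System (5), every family with $|Q|\le M$ has $\operatorname{diam}\Gamma^Q\ge ch\sqrt J$.

*Proof.* Add the singletons to $Q$, and measure lengths in cells. Take $F=\emptyset$, so that $\operatorname{cut}_F(q)\ge|\partial q|$.

Fix a nonzero smooth function $\omega$ supported in $(0,1)^n$, odd under $x_1\mapsto1-x_1$, with $|\omega|\le1$ and $|\nabla\omega|\le1$. For a lattice cube $K$ of side $r$, let $\omega_K$ be $\omega$ translated and dilated to $K$. Its values at cell centers sum to zero. Their squares sum to at least $cr^n$ when $r$ exceeds a constant $r_{\min}$.

Choose a power of two $b\in[\log M,2\log M)$. Let $r_j=m/b^j$, for $0\le j<T$, be all such scales exceeding $r_{\min}$. Then $cJ\le T\le m$. At level $j$, partition the grid into cubes $K$ of side $r_K=r_j$. With independent uniform signs $\varepsilon_K$, define
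$$\nu_j=\frac1{r_j}\sum_{K\text{ at level }j}\varepsilon_K\omega_K,\qquad\nu=\sum_j\nu_j.$$

*Admissibility.* Fix $q\in Q$ with $P=|\partial q|>0$; if $P=0$, then $\nu(q)=0$. Put $\varrho=P^{1/(n-1)}$. At level $j$, let $a_K=|\omega_K(q)|/r_j$, and let $P_K$ count the pairs of $\partial q$ inside $K$. We have $a_K\le|q\cap K|_*/r_j$, so (4) gives
$$a_K\le\min\{P_K,\ CP_K\varrho/r_j,\ r_j^{n-1}\}.$$
Since $\sum_KP_K\le P$,
$$\sum_Ka_K\le CP\min\{1,\varrho/r_j\},\qquad\sum_Ka_K^2\le P^2(r_j/\varrho)^{n-1}.$$
By Hoeffding's inequality and a union bound, except with probability $4mM^{-4}$, all $q$ and $j$ satisfy
$$|\nu_j(q)|\le CP\min\Bigl\{1,\ \frac{\varrho}{r_j},\ \sqrt{(r_j/\varrho)^{n-1}\log M}\Bigr\}.$$
Use the second bound when $r_j\ge\varrho$ and the third when $r_j<\varrho/b$. Both give geometric sums of size at most $CP$, and at most one level lies between these ranges. Thus $|\nu(q)|\le C|\partial q|$. By Lemma 3.3, $\gamma_\emptyset+ch^n\nu\in\Gamma^Q$.

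*A test function.* Put $\kappa=1/(2\sqrt T)$ and $V_{-1}=0$. Define
$$V_j=V_{j-1}+\kappa\sum_{K\text{ at level }j}\chi_K\varepsilon_Kr_j\omega_K,$$
where $\chi_K=1$ if $|\nabla V_{j-1}|\le1$ at the center of $K$, and $\chi_K=0$ otherwise. Let $V=V_{T-1}$.

The Hessian of $V_{j-1}$ is at most $C/r_j$. Hence $\chi_K=1$ implies $|\nabla V_j|\le C$ throughout $K$. Considering, at each point, the last level with $\chi_K=1$ shows that $V$ is $C$-Lipschitz.

At a fixed point, $\nabla V_j$ is a martingale with increments of norm at most $\kappa$. Its second moment is at most $1/4$, so $\Pr(\chi_K=1)\ge3/4$. Moreover, $\chi_K$ depends only on coarser signs, so $\mathbb E[\chi_K\varepsilon_K\varepsilon_{K'}]=0$ for $K\ne K'$. Therefore
$$\mathbb E\,\nu(V)=\kappa\sum_K\Pr(\chi_K=1)\sum_s\omega_K(s)^2\ge c\sqrt T\,m^n.$$

Always $|\nu(V)|\le Cm^{n+1}$. The exceptional event therefore contributes at most $Cm^{n+2}M^{-4}=o(m^n)$, and some admissible realization has $\nu(V)\ge c\sqrt T\,m^n$. In the original units, the $C$-Lipschitz function $hV(\cdot/h)$ separates $\gamma_\emptyset+ch^n\nu$ from $\gamma_\emptyset$ by at least $ch\sqrt T$. ∎

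Together, the two propositions give the exact order.

**Theorem 5.3 (Optimal Ambiguity).** For $M\ge|S|^2$, with the supremum taken over systems satisfying Assumptions 2.1 and 2.2,
$$\min_{|Q|\le M}\ \sup_{\text{systems}}\ \max_{s,a}\ \operatorname{diam}\Gamma^Q_{s,a}=\Theta\left(h\max\left\{1,\sqrt{\frac{\log(1/h)}{\log\log M}}\right\}\right).$$

## 6. Case Studies

We give two analytic case studies for System (5). In the first, the formula is fixed before the clusters are chosen. It exploits the fact that the product construction uses the same clusters in every automaton state.

**Corollary 6.1 (Clusters Tailored to the Formula).** There is a formula of length polynomial in $|S|$, with horizon $H\le C|S|$, such that from every initial state $p_H^*\ge0.99$, while $p_H^Q\le0.02$ for every family with $|Q|\le2^{c|S|}$.

*Proof.* For $M=\lfloor2^{c|S|}\rfloor$, Proposition 4.3 gives an excess probability of at least $\eta=ch$. Put $H'=\lceil10/\eta^2\rceil$, which is at most $C|S|$ because $n\ge2$.

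The formula reads $\sigma$ from the first $|I|$ successor states, setting each sign according to whether the first coordinate is below $1/2$. At time $H=|I|+H'$, it accepts if at most $(\overline P(F_\sigma)+\eta/2)H'$ of the last $H'$ states lie in $F_\sigma$.

For every $\sigma$, Hoeffding's inequality shows that the set-valued abstraction certifies at least $1-e^{-5}>0.99$. In the cluster abstraction, let the adversary use the true uniform transition law for the first $|I|$ steps, so that $\sigma$ is uniform. With probability at least $0.99$, it can then use the distribution of Proposition 4.3 for the remaining steps. The acceptance probability is at most $0.01+e^{-5}<0.02$, and $p_H^Q$ is no larger.

It remains to bound the length. A set $R$ that contains a site is a block and contains no other site. By periodicity, $\overline P(F_\sigma)$ depends only on the number of plus signs. Acceptance is therefore a disjunction of at most $|I|+1$ combinations of threshold tests. Their inputs have polynomial-size formulas built from the next operator and the cell propositions. Threshold functions have polynomial-size Boolean formulas [14]. ∎

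The second study shows that the diameter in Theorem 5.3 affects satisfaction probabilities after only two steps.

**Corollary 6.2 (A Two-Step Specification).** Let $M\ge|S|^2$ and $|Q|\le M$. There is a formula of horizon two, with true satisfaction probability $p$, such that
$$p-p_2^*\le Ch\qquad\text{and}\qquad p-p_2^Q\ge ch\sqrt J-Ch.$$

*Proof.* By Proposition 5.2, some $\gamma\in\Gamma^Q$ is at Wasserstein distance at least $ch\sqrt J$ from the uniform law on $S$. After scaling, there is a $1$-Lipschitz $V:S\to[0,1]$, with uniform mean $\bar V$, such that $\gamma(V)\le\bar V-ch\sqrt J$.

Let the formula require that the first coordinate of the center of $s_2$ be at most $V(s_1)$. Then $|p-\bar V|\le h$. Every selected cell is within $Ch$ of a uniform point, so $p_2^*\ge\bar V-Ch$. Using $\gamma$ and then the uniform law gives $p_2^Q\le\gamma(V)+h$. ∎

## 7. Conclusion

For Lipschitz systems on uniform grids, we have determined up to constants the worst-case loss of $M$ overlapping clusters when $|S|\le M\le2^{c|S|}$. For bounded densities and $M\ge|S|^2$, we have also determined their worst-case ambiguity diameter. Polynomially many clusters nearly attain the set-valued diameter, but matching its certified probabilities on the same grid can take exponentially many. The set-valued model itself needs only $O(|S|)$ probabilities per state-action pair, since $R$ has bounded diameter. This supports learning the law of $R$, in the spirit of [5], in place of adding clusters. The optimal dependence on $M$ for nonuniform partitions remains open.
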